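\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}

\title[The memory cost of stochastic extended methods]{On the exact memory cost of stochastic extended methods for solving least squares with Gaussian sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extended Kaczmarz methods remove the variance caused by an inconsistent system $Ax=b$, $A\in\R^{m\times n}$, by storing an approximation of the optimal residual. We show that, for Gaussian sampling matrices with a fixed number of columns, this is an asymptotically optimal use of memory. We consider all methods that know $A$, observe $b$ only through independent pairs $(S,S^\top b)$, and keep $B$ bits between iterations. If $B/m\to\beta\in(0,\infty)$, the number $k$ of iterations satisfies $k\gg m\log m$, and $\operatorname{rank}(A)\log k\ll m$, then the minimax mean squared error is asymptotically $4^{-\beta}$ times the Monte Carlo error. An extended method with a quantized auxiliary vector attains this value. We also prove a nonasymptotic lower bound for all $B$ and $k$. When $m$ is large and $\operatorname{rank}(A)\le m/2$, it shows that reaching a normalized error $\varepsilon\le m^{-3}$ within $\varepsilon^{-1/2}$ iterations requires $\Theta(m\log(1/\varepsilon))$ bits, even if there is only one unknown.
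\end{abstract}

\maketitle

\section{Introduction}

Randomized iterative methods are attractive for large least-squares problems because their iterations are cheap and their storage is small. We consider the linear system
\begin{equation}\label{LS}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
which need not be consistent, and seek its minimum norm least-squares solution $A^\dagger b$.

The randomized Kaczmarz (RK) method \cite{SV} stores one vector in $\R^n$. It converges linearly when \eqref{LS} is consistent, but otherwise it stalls at a distance governed by the residual \cite{Needell}. Averaging the iterates restores convergence at the Monte Carlo rate $1/k$ \cite{EGW}. The randomized extended Kaczmarz (REK) method \cite{ZF} restores linear convergence by carrying a second vector $z\in\R^m$, which tends to the optimal residual.

Zeng, Han, Su, and Xie \cite{ZHSX} placed this idea in a general framework. They rewrote the least-squares problem as
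\begin{equation}\label{reform}
\min_{x\in\R^n,\ z\in\R^m}\ \E\Big[\tfrac12\|T^\top A^\top z\|_2^2+\tfrac12\|S^\top(Ax-b+z)\|_2^2\Big],
\end{equation}
where $S$ and $T$ are random sampling matrices, and they observed that $z$ acts as a variance reduction device. The price is that $z$ has one entry for each equation, while the answer may be much shorter. This raises two questions. Does a solver for \eqref{reform} need that much memory? Could the same memory reduce the variance further if it held something other than an approximate residual?

In this paper, we answer both questions for Gaussian sampling matrices $S$ with a fixed number $q$ of columns. The objective in \eqref{reform} involves $b$ only through $S^\top b$, and this is the access to $b$ that we allow. We put no restriction on the access to $A$ or on the form of the iteration.

\subsection{Our contributions}

Let $p=\operatorname{rank}(A)$ and $d=m-p$. Let $\mathcal R(A,k,B)$ be the smallest worst-case mean squared error, divided by $\|A^\dagger\|_F^2$, that can be reached with $k$ iterations and $B$ bits. The worst case is over all $b$ whose components in $\Range(A)$ and $\Range(A)^\perp$ have norm at most one.

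\begin{itemize}
\item[1.] We determine the tradeoff between memory and variance, including its constant. If $B/m\to\beta\in(0,\infty)$, $k/(m\ln m)\to\infty$, and $p\ln k=o(m)$, then
\[
\mathcal R(A,k,B)=(1+o(1))\,\frac{4^{-\beta}}{qk}
\]
(Corollary \ref{cor-law}). Thus each bit per equation is worth a factor of four. The value is attained by an extended method that spends almost all of its memory on $z$. The lower bound (Theorem \ref{thm-sharp}) is uniform in $A$ and $k$.

\item[2.] We prove that $\mathcal R(A,k,B)\ge c/(32^{B/d}k+p)$ for all $B$ and $k$, once $d$ exceeds a constant depending on $q$ (Theorem \ref{thm-all}). For large $m$, $p\le m/2$, and $\varepsilon\le m^{-3}$, it follows that error $\varepsilon$ within $\varepsilon^{-1/2}$ iterations takes $\Theta(m\log(1/\varepsilon))$ bits. Up to a constant factor, this is the size of an $m$-vector stored to the target precision.

\item[3.] Our main tool is a sharp bound on the Fisher information of $G\theta$, where $G$ is a Gaussian matrix, $\theta$ is an independent vector, and a linear number of bits about each is known (Lemma \ref{lem-defect}). Its proof combines the sharp Hausdorff--Young inequality with a conditional central limit theorem that we derive from Cram\'er's decomposition theorem.
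\end{itemize}

\subsection{Related work}

\subsubsection{Extended Kaczmarz methods}
The REK method \cite{ZF}, its block variant \cite{DSS}, and the adaptive methods of \cite{ZHSX} all keep a vector of length $m$. Xie, Qi, and Han \cite{XQH} recently obtained linear convergence without column access, again by tracking the residual in $O(m+n)$ storage. Gaussian sampling matrices for consistent systems were studied by Gower and Richt\'arik \cite{GR}. These works give upper bounds for particular iterations.

\subsubsection{Lower bounds for sketched least squares}
Pilanci and Wainwright \cite{PW} and Sridhar, Pilanci, and \"Ozg\"ur \cite{SPO} proved lower bounds for estimators that see only $(S^\top A,S^\top b)$. The bounds of \cite{SPO} concern Gaussian sketches, use Fisher information, and are the closest predecessors of ours. They rely on $S$ being hidden. In our setting $S$ is visible, so $\lceil m/q\rceil$ iterations determine $b$ exactly, and memory is the only obstacle. Epperly, Goldshlager, and Webber \cite{EGW} proved a lower bound of order $1/k$ for row-access methods, using problems so tall that most entries of $b$ remain unread.

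\subsubsection{Memory and sample tradeoffs}
Such tradeoffs are known for sparse regression \cite{SD} and for learning parities \cite{Raz}. Sharan, Sidford, and Valiant \cite{SSV} studied the recovery of a whole vector in $\R^m$ from Gaussian measurements with subquadratic memory. The preprint \cite{OAI} raises their bound to $\Omega(m\log(1/\varepsilon))$ measurements, the order attained by RK. We study a low-dimensional target, for which the sample complexity becomes polynomial in $1/\varepsilon$ when memory is scarce. For uniformly sampled coordinates of a Boolean input, Raz and Zhan \cite{RZ} and Dinur \cite{Dinur} proved quadratic time-space lower bounds. We know of no earlier result that gives the exact error constant as a function of the memory in the Gaussian model.

\subsubsection{Projections of high-dimensional measures}
Diaconis and Freedman \cite{DF} described projections of a measure in random directions. Chakrabarti and Regev \cite{CR} and Klartag and Regev \cite{KR} studied inner products between large subsets of Gaussian space or of the sphere. We need sets of measure $e^{-Cd}$ for arbitrary $C$, and we need derivatives of the projected density. The decomposition in Lemma \ref{lem-dec} restates the optimality condition for maximum likelihood mixtures \cite{Lindsay}, and we use it in the spirit of \cite{Eldan}. Estimating a function of a vector from a very noisy copy, as in the proof of Lemma \ref{lem-defect}, is an idea familiar from \cite{KT,BGJLR}.

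\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $a^+=\max\{a,0\}$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. For a probability law or density $f$ on $\R^q$, we denote its characteristic function by $\hat f$ and put
\[
N_j(f):=\int_{\R^q}\|\xi\|^j|\hat f(\xi)|\,d\xi .
\]
If $N_j(f)$ is finite, then $f$ has a $C^j$ density whose derivatives of order $j$ satisfy $\|D^jf\|_\infty\le N_j(f)$. We always use this version, and we set $0/0=0$. The density of $N(0,\|\theta\|^2I_q)$ is $\phi_\theta$. The constants $c,C>0$ depend only on $q$, and also on $\beta$ where it appears.

\subsection{Organization}
Section \ref{sec-model} defines the class of methods. Section \ref{sec-nec} gives the nonasymptotic lower bound. Section \ref{sec-opt} describes the quantized extended method and states its optimality. Section \ref{sec-con} concludes, and the appendix contains the proofs of the theorems.

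\section{Stochastic iterative methods with limited memory}\label{sec-model}

Fix $q\ge1$ and a matrix $A\in\R^{m\times n}$ of rank $p\ge 1$, and let $d=m-p$. Let $S_1,S_2,\ldots\in\R^{m\times q}$ be independent matrices with independent $N(0,1)$ entries, and put $y_t=S_t^\top b$.

\begin{definition}\label{def-method}
A method with $B$ bits of memory has at most $2^B$ states and starts from a fixed state $M_0$. At iteration $t$ it draws the state $M_t$ from a measurable probability kernel $\kappa_t(\,\cdot\mid M_{t-1},S_t,y_t)$. After $k$ iterations it returns a vector $x^k\in\R^n$ determined by $M_k$. The kernels and the output map may depend on $A$ and $k$ in any way.
\end{definition}

The computation within an iteration is unrestricted. Define
\[
\mathcal R(A,k,B):=\inf_{\text{methods}}\ \sup_{b\in\mathcal B}\ \frac{\E\|x^k-A^\dagger b\|^2}{\|A^\dagger\|_F^2},
\]
where $\mathcal B:=\{b:\ \|AA^\dagger b\|\le1,\ \|b-AA^\dagger b\|\le1\}$.

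\begin{remark}
Definition \ref{def-method} covers finite precision implementations of Gaussian block Kaczmarz methods with any step-size, momentum, or averaging rule. It also covers such methods applied to \eqref{reform} with any distribution of $T$, since $A$ is known. It does not cover methods that read $b$ directly, as the initialization $z^0=b$ of REK does. Some restriction of this kind is needed, because a method that knows $A$ and reads $b$ can form $A^\dagger b$ at once.
\end{remark}

Let the columns of $U\in\R^{m\times p}$ and $V\in\R^{m\times d}$ be orthonormal bases of $\Range(A)$ and $\Range(A)^\perp$. Put
\[
u=U^\top b,\qquad \theta=V^\top b,\qquad Z_t=S_t^\top U,\qquad G_t=S_t^\top V .
\]
Then $Z_t$ and $G_t$ are independent standard Gaussian matrices, and
\begin{equation}\label{model}
y_t=Z_tu+G_t\theta,\qquad A^\dagger b=A^\dagger Uu .
\end{equation}
Treating $G_t\theta$ as noise and solving the accumulated sketched problem gives a normalized worst-case error asymptotic to $1/(qk)$ for $k\gg p$. We call this the Monte Carlo error.

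\section{The memory required for fast convergence}\label{sec-nec}

Our first result holds for every memory size and every number of iterations.

\begin{theorem}\label{thm-all}
For each $q$ there are $c>0$ and $d_0$ such that, for every $A$ with $d\ge d_0$ and all $k\ge1$ and $B\ge0$,
\[
\mathcal R(A,k,B)\ \ge\ \frac{c}{32^{B/d}\,k+p}.
\]
\end{theorem}

\begin{corollary}\label{cor-linear}
Let $m$ be large enough in terms of $q$, let $p\le m/2$, and let $0<\varepsilon\le m^{-3}$. If $\mathcal R(A,k,B)\le\varepsilon$ for some $k\le\varepsilon^{-1/2}$, then
\[
B\ge \frac{m}{25}\log_2\frac1\varepsilon .
\]
Conversely, $\mathcal R(A,k,B)\le\varepsilon$ holds with $k=\lceil m\ln(8/\varepsilon)\rceil$ and $B=O(m\log(1/\varepsilon))$.
\end{corollary}

\begin{proof}
Theorem \ref{thm-all} gives $32^{B/d}k\ge c/\varepsilon-m\ge c/(2\varepsilon)$. Hence $5B/d\ge\frac12\log_2(1/\varepsilon)+\log_2(c/2)$, and the first claim follows from $d\ge m/2$.

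For the converse, start from $v=0\in\R^m$. With $g$ the first column of $S_t$, replace $v$ by $v+g(g^\top b-g^\top v)/\|g\|^2$. Then project onto the ball of radius $2$ and round each entry to a multiple of $h=\sqrt\varepsilon/(4m^{3/2})$. The root mean squared errors $e_t$ of $v$ as an estimate of $b$ satisfy $e_t\le(1-1/m)^{1/2}e_{t-1}+h\sqrt m$. Thus $e_k\le\sqrt2\,e^{-k/(2m)}+2m^{3/2}h\le\sqrt\varepsilon$, and we return $A^\dagger v$.
\end{proof}

\begin{remark}[Consistent systems]
Let $A$ be the first unit vector of $\R^m$. The task is then to compute one entry of an unknown vector $b$ from exact random equations $S_t^\top b=y_t$. In the range of Corollary \ref{cor-linear}, one entry needs as much memory, up to a constant factor, as RK uses to compute all $m$ entries.
\end{remark}

\begin{remark}[Row sampling]
The distribution of $S$ matters. If single rows are sampled, one marker bit per row lets a method add each term of $\sum_i b_iA^\dagger e_i$ exactly once. It then has the solution, up to rounding, as soon as every row has appeared. Theorem \ref{thm-all} shows that no such bookkeeping exists for Gaussian sketches.
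\end{remark}

\section{Stochastic extended method with a quantized auxiliary vector}\label{sec-opt}

In this section we consider a sequence of problems with $m\to\infty$, fixed $q$, and
\begin{equation}\label{regime}
\frac Bm\to\beta\in(0,\infty),\qquad \frac{k}{m\ln m}\to\infty,\qquad \frac{p\ln k}{m}\to0 .
\end{equation}
In particular $d/m\to1$. The method below first learns a coarse auxiliary vector and then uses it as a control variate. It is designed to save memory and samples, and we make no claim about its arithmetic cost.

We work in the basis $(U,V)$, so that $b=(u,\theta)$. We process the columns of the matrices $S_t$ one at a time, which gives $qk$ samples $(g,g^\top b)$ with $g\sim N(0,I_m)$. Let $[\,\cdot\,]_L$ clip each entry to $[-L,L]$ and round it to a multiple of $1/L$. Fix $\beta'\in(0,\beta)$ and set
\[
\omega=\min\Big\{\ln m,\Big(\frac{k}{m\ln m}\Big)^{1/3}\Big\},\qquad \ell=\lceil\omega\ln m\rceil,\qquad k_0=\lceil\omega m\rceil .
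\]
Let $\mathcal I_0$ be the coordinates of $u$, and split those of $\theta$ into blocks $\mathcal I_1,\ldots,\mathcal I_\ell$ whose sizes differ by at most one. By a theorem of Rogers \cite{Rogers}, a ball of radius $R>1$ in $\R^j$, $j\ge9$, can be covered by $Cj^{5/2}R^j$ unit balls. We fix such coverings for $R=2^{\beta'}$ and rescale them as needed.

\medskip
\noindent\textbf{Algorithm 1} (Quantized stochastic extended method).

\smallskip
\noindent\textbf{Stage I.} For $j=0,1,\ldots,\ell$:
\begin{enumerate}
\item[1:] Average $[\,g_{\mathcal I_j}\,g^\top b\,]_m$ over $k_0$ new samples, and project the result onto the unit ball to get $v_j$.
\item[2:] If $j=0$, keep $v_0$. Otherwise, let $R_j$ be the least positive multiple of $1/m$ with $R_j\ge\|v_j\|$. Use the covering of the ball of radius $R_j$ to find a center $z_j$ with $\|z_j-v_j\|\le2^{-\beta'}R_j$. Keep only $R_j$ and the index of $z_j$.
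\end{enumerate}

\noindent\textbf{Stage II.} Let $z=(z_1,\ldots,z_\ell)$ and $\tilde b=(v_0,z)$.
\begin{enumerate}
\item[3:] Average $[\,g_{\mathcal I_0}(g^\top b-g^\top\tilde b)\,]_{k^2}$ over the remaining samples, and add $v_0$ to get $\tilde u$.
\item[4:] Return $x^k=A^\dagger U\tilde u$.
\end{enumerate}
\medskip

Up to rounding, Stage II is a preconditioned stochastic gradient step in $x$ for \eqref{reform}, with the auxiliary vector fixed at $Vz$.

\subsection{Convergence analysis}

\begin{theorem}\label{thm-upper}
Assume \eqref{regime}. For large $m$, Algorithm 1 uses at most $B$ bits and $k$ iterations, and
\[
\sup_{b\in\mathcal B}\E\|x^k-A^\dagger b\|^2\le\big(4^{-\beta'}+o(1)\big)\frac{\|A^\dagger\|_F^2}{qk}.
\]
\end{theorem}

Our main theorem says that no other use of the memory does better.

\begin{theorem}\label{thm-sharp}
For all $q\ge1$, $\beta\ge0$, and $\epsilon>0$ there is $d_1$ with the following property. For every $A$ with $d\ge d_1$, every $B\le\beta d$, and every $k\ge1$,
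\[
\mathcal R(A,k,B)\ \ge\ \frac{1}{(1+\epsilon)\,4^{\beta}\,qk+\pi^2p}.
\]
\end{theorem}

Letting $\beta'\uparrow\beta$ in Theorem \ref{thm-upper}, and applying Theorem \ref{thm-sharp} with a parameter decreasing to $\beta$, we obtain the exact tradeoff.

\begin{corollary}\label{cor-law}
Under \eqref{regime}, we have $qk\,\mathcal R(A,k,B)\to4^{-\beta}$.
\end{corollary}

\begin{remark}
If $d\to\infty$, $B=o(d)$, and $p=o(k)$, Theorem \ref{thm-sharp} gives $\mathcal R\ge(1-o(1))/(qk)$. With so little memory, adaptive step-sizes and momentum cannot improve even the constant in the Monte Carlo error, however long they run.
\end{remark}

\begin{remark}
The factor $4^{-\beta}$ is the least distortion with which $\beta d$ bits describe the residual. This fact alone does not prove Theorem \ref{thm-sharp}. A method may also store information about past sketches, and it may try to make the remaining noise non-Gaussian, which would raise its Fisher information. Lemma \ref{lem-budget} shows that bits about the sketches and bits about the residual come from one budget. Lemma \ref{lem-defect} shows that nothing is gained from non-Gaussian noise.
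\end{remark}

\section{Concluding remarks}\label{sec-con}

For Gaussian sampling matrices of fixed width, we have shown that fast convergence to high accuracy needs memory comparable to the auxiliary vector of the extended methods. In the regime \eqref{regime}, storing that vector in quantized form is asymptotically optimal.

Several cases remain open. The constant in Theorem \ref{thm-sharp} is obtained by compactness, so we have no explicit bound on $d_1$. When $B/d$ is unbounded, Theorem \ref{thm-all} has the base $32$, and we do not know whether $4$ is still correct. It would also be interesting to treat sketches of growing width, and dense discrete distributions such as Rademacher sketches.

\section{Appendix. Proof of the main results}

Throughout the appendix, $d\ge10q+2$.

\subsection{Smoothness of the sketched residual}

A random vector in $\R^d$ is called \emph{$\sigma$-spread} if it has a density bounded by $(2\pi e\sigma^2)^{-d/2}$. A random matrix $G\in\R^{q\times d}$ is $\sigma$-spread if $G^\top\xi$ is $\sigma$-spread for every unit vector $\xi$. We use four elementary facts.
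\begin{itemize}
\item A standard Gaussian matrix is $e^{-1/2}$-spread.
\item If $\theta$ is uniform on the unit ball, then $\sqrt d\,\theta$ is $\varsigma_d$-spread, where $\varsigma_d\to1$ by Stirling's formula. For any $\theta$ in the unit ball, $\sqrt d\,\theta$ can be $\sigma$-spread only if $\sigma\le1$.
\item A law bounded by $K$ times a $\sigma$-spread law is $\sigma K^{-1/d}$-spread.
\item For a probability vector $(P_1,\ldots,P_K)$ and $0\le\alpha\le1$, concavity gives
\begin{equation}\label{concave}
\textstyle\sum_iP_i^{1-\alpha}\le K^\alpha .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem-fourier}
Let $G$ and $\theta$ be independent, with $G$ being $\sigma_1$-spread and $\sqrt d\,\theta$ being $\sigma_2$-spread. Put $\sigma=\sigma_1\sigma_2$, and let $f_\theta$ be the law of $G\theta$ given $\theta$.
\begin{itemize}
\item[(i)] If $\xi\ne0$ and $r:=d/(\sigma^2\|\xi\|^2)\ge2$, then $(\E|\hat f_\theta(\xi)|^r)^{1/r}\le e^{-\sigma^2\|\xi\|^2/2}$.
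\item[(ii)] For $0\le j\le4q$, we have $(\E N_j(f_\theta)^2)^{1/2}\le C\sigma^{-j-q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the density of $G^\top\xi/\|\xi\|$, so that $\hat f_\theta(\xi)=\hat F(\|\xi\|\theta)$. For $r\ge2$ and $r'=r/(r-1)$, the sharp Hausdorff--Young inequality \cite{Beckner} states that
\[
\int_{\R^d}|\hat F|^r\le(2\pi)^d\Big(\frac{(r')^{r-1}}{r}\Big)^{d/2}\|F\|_{r'}^r .
\]
Here $(r')^{r-1}\le e$ and $\|F\|_{r'}^r\le\|F\|_\infty$, so the integral is at most $(2\pi/(r\sigma_1^2))^{d/2}$. The density of $\|\xi\|\theta$ is at most $(d/(2\pi e\sigma_2^2\|\xi\|^2))^{d/2}$. Therefore
\[
\E|\hat f_\theta(\xi)|^r\le\Big(\frac{d}{e\,r\,\sigma^2\|\xi\|^2}\Big)^{d/2},
\]
which gives (i).

If $\sigma^2\|\xi\|^2>d/2$, we take $r=2$ instead and obtain
\[
(\E|\hat f_\theta(\xi)|^2)^{1/2}\le e^{-d/4}\Big(\frac{d}{2\sigma^2\|\xi\|^2}\Big)^{(5q+1)/2}.
\]
In both ranges $(\E|\hat f_\theta(\xi)|^2)^{1/2}\le C(1+\sigma\|\xi\|)^{-5q-1}$. Minkowski's inequality now gives (ii).
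\end{proof}

The next lemma is a local form of Glaeser's inequality \cite{Glaeser}.

\begin{lemma}\label{lem-glaeser}
Let $f\ge0$ belong to $C^{4q}(\R^q)$. Then $\|\nabla f\|^2/f\le2\|D^2f\|_\infty$. Moreover, for all $w$ and $h>0$,
\[
\frac{\|\nabla f(w)\|^2}{f(w)}\le C\Big(h^{-2-q}\int_{\|w'-w\|\le h}f(w')\,dw'+h^{4q-2}\|D^{4q}f\|_\infty\Big).
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the quadratic $f(w)+\tau\partial_vf(w)+\tau^2\|D^2f\|_\infty/2$ is nonnegative for all $\tau$. This gives the first bound.

For the second, we may assume $w=0$ and $h=1$. Let $K$ be the quantity in parentheses. The Taylor polynomial of $f$ of degree $4q-1$ has $L^1$ norm at most $CK$ on the unit ball, so its coefficients are at most $CK$. Hence $f$ and its second derivatives are bounded by some $C'K$ on that ball. It follows that $0\le f(0)+\tau\partial_vf(0)+C'K\tau^2$ for $|\tau|\le1$. Taking $|\tau|=(f(0)/(C'K))^{1/2}$ gives $(\partial_vf(0))^2\le4C'Kf(0)$ when $f(0)>0$. When $f(0)=0$, the gradient vanishes.
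\end{proof}

\subsection{Proof of Theorem \ref{thm-all}}

Fix a method. We bound its average error when $\theta$ is uniform on the unit ball of $\R^d$ and $u$ is independent of $\theta$ with density
\[
\mu(u)=\prod_{j=1}^p\sqrt p\,\cos^2(\pi\sqrt p\,u_j/2),\qquad |u_j|\le p^{-1/2}.
\]
Then $b\in\mathcal B$, and the Fisher information matrix of $\mu$ is $\pi^2pI$.

Put $w_t=G_t\theta$, and write the kernels as $\kappa_t(s'\mid s,Z,G,y)$. For a standard Gaussian $G$ and a \emph{fixed} value $y$, let
\[
P_t(s'\mid s,Z,y):=\E_G\,\kappa_t(s'\mid s,Z,G,y).
\]
When this is positive, reweight the law of $G$ by $\kappa_t/P_t$, and let $f=f_{t,s,Z,y,s',\theta}$ be the law of $G\theta$ under the reweighted law. By Lemma \ref{lem-fourier}, it has a $C^{4q}$ density for almost every $\theta$. Neither $P_t$ nor $f$ depends on $u$.

\begin{lemma}\label{lem-like}
Given $u$, $M_{t-1}=s$, $Z_t=Z$, and almost any $\theta$, the pair $(y_t,M_t)$ has density
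\[
(y,s')\mapsto P_t(s'\mid s,Z,y)\,f_{t,s,Z,y,s',\theta}(y-Zu).
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be continuous with compact support in $\R^d$. Let $\Psi_G$ be the continuous density of the image of $\Psi(\theta)\,d\theta$ under $\theta\mapsto G\theta$. It is bounded by a multiple of $\det(GG^\top)^{-1/2}$, which is integrable. For fixed $y$, the two functions
\[
w\mapsto\int\Psi(\theta)P_t\,f(w)\,d\theta
\qquad\text{and}\qquad
w\mapsto\E_G\big[\kappa_t(s'\mid s,Z,G,y)\Psi_G(w)\big]
\]
are densities of the same measure. Both are continuous by dominated convergence, so they agree everywhere, and in particular at $w=y-Zu$. For a bounded test function $\chi$ we get
\begin{align*}
&\int\Psi(\theta)\,\E_G\big[\kappa_t(s'\mid s,Z,G,Zu+G\theta)\,\chi(Zu+G\theta)\big]d\theta\\
&\quad=\int\chi(y)\,\E_G\big[\kappa_t(s'\mid s,Z,G,y)\Psi_G(y-Zu)\big]dy
=\iint\Psi(\theta)\chi(y)P_t\,f(y-Zu)\,dy\,d\theta .
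\end{align*}
Letting $\Psi$ and $\chi$ run over countable determining families proves the lemma.
\end{proof}

For fixed $(t,u,Z,w)$ we define a \emph{decoupled law} $Q$ as follows. Draw $(s,\theta)$ from the law of $(M_{t-1},\theta)$ given $u$. Put $y=Zu+w$, draw an independent Gaussian $G$, and draw $s'$ from $\kappa_t(\,\cdot\mid s,Z,G,y)$. Under $Q$, the variables $G$ and $\theta$ are independent given $(s,s')$. Averaging over $s'$ removes the reweighting, so
\begin{equation}\label{mix}
\E_Q[f(w')\mid s,\theta]=\phi_\theta(w')\quad\text{for all }w'\in\R^q .
\end{equation}
By Lemma \ref{lem-like}, every $F\ge0$ satisfies
\begin{equation}\label{true}
\E[F(M_{t-1},\theta,w_t,M_t)\mid u,Z_t=Z]=\int\E_Q\big[f(w)F(s,\theta,w,s')\big]\,dw .
\end{equation}
Given $(s,s')$, Lemma \ref{lem-fourier} applies with $\sigma=c\,Q(s,s')^{1/d}$. There are at most $4^B$ pairs $(s,s')$, so \eqref{concave} gives
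\begin{equation}\label{Nj}
\big(\E_QN_j(f)^2\big)^{1/2}\le C\,4^{(j+q)B/d},\qquad0\le j\le4q .
\end{equation}
Define the $q\times q$ matrix
\begin{equation}\label{J}
J_t(u,Z):=\int_{\R^q}\E_Q\Big[\frac{\nabla f(w)\nabla f(w)^\top}{f(w)}\Big]dw .
\end{equation}

\begin{lemma}\label{lem-crude}
We have $\operatorname{tr}J_t(u,Z)\le C\,32^{B/d}$. For $R\ge1$, the region $\|w\|>R$ contributes at most $C\,32^{B/d}/R$ to this trace.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem-glaeser} with $h(w)=h_0/(1+\|w\|)$, where $h_0=4^{-5B/(4d)}$. Let $W$ have density $\E\phi_\theta$. By \eqref{mix} and \eqref{Nj}, the trace of the integrand in \eqref{J} is at most
\[
Ch_0^{-2-q}(1+\|w\|)^{2+q}\,\Prob(\|W-w\|\le h_0)+Ch_0^{-2}(1+\|w\|)^{2-4q}.
\]
The first term integrates to at most $Ch_0^{-2}\,\E(2+\|W\|)^{2+q}$. The second is integrable because $4q-2\ge q+1$. On $\|w\|>R$, each integral gains a factor $C/R$, since $W$ has Gaussian tails. Finally, $h_0^{-2}=32^{B/d}$.
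\end{proof}

The following is the van Trees inequality \cite{GL}. We include the argument to verify its hypotheses here.

\begin{lemma}\label{lem-vt}
If $\sum_{t=1}^k\E[Z_t^\top J_t(u,Z_t)Z_t]\preceq\mathcal J I$ for a number $\mathcal J$, then
\[
\E\|x^k-A^\dagger b\|^2\ge\frac{\|A^\dagger\|_F^2}{\mathcal J+\pi^2p}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem-like}, the joint density of $u$, $\theta$, and $(Z_t,y_t,M_t)_{t\le k}$ depends on $u$ only through $\mu(u)\prod_tf_t(y_t-Z_tu)$, where $f_t$ is the density $f$ at the realized arguments. For almost all values of the other variables, this is a $C^1$ function of $u$ with compact support. Its logarithmic gradient is
\[
\Gamma=\nabla\ln\mu(u)-\sum_{t=1}^kZ_t^\top\frac{\nabla f_t(w_t)}{f_t(w_t)}.
\]
By \eqref{true}, the $t$-th summand has second moment $\E[Z_t^\top J_tZ_t]$. Given $u$, $\theta$, $Z_t$, and the past, its mean is $Z_t^\top\int\nabla\phi_\theta=0$, by \eqref{mix}. The summands are therefore orthogonal, and $\E[\Gamma\Gamma^\top]\preceq(\mathcal J+\pi^2p)I$.

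Let $H=A^\dagger U$. Integration by parts in $u$ gives $\E[(x^k-Hu)\Gamma^\top]=H$. Hence
\[
\|H\|_F^2=\E\langle x^k-Hu,H\Gamma\rangle\le\big(\E\|x^k-Hu\|^2\big)^{1/2}(\mathcal J+\pi^2p)^{1/2}\|H\|_F .
\]
Since $\|H\|_F=\|A^\dagger\|_F$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all}]
We have $\E[Z_t^\top Z_t]=qI$. By Lemma \ref{lem-crude}, we may apply Lemma \ref{lem-vt} with $\mathcal J=C\,32^{B/d}k$.
\end{proof}

\subsection{A sharp bound on the Fisher information}

We say that $X$ is \emph{$\lambda$-subgaussian} if $\E e^{\langle v,X\rangle}\le e^{\lambda\|v\|^2/2}$ for all $v$. Such a vector has mean zero.

\begin{lemma}\label{lem-dec}
Let $X$ be a random vector with $\|X\|\le R$, and let $\lambda>0$. One can construct a random vector $\bar X$ with $\|\bar X\|\le R$ such that, given $\bar X$, the vector $X-\bar X$ is $\lambda$-subgaussian and the law of $X$ is at most $e^{2R^2/\lambda}$ times its unconditional law.
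\end{lemma}

\begin{proof}
Put $K(x,a)=e^{-\|x-a\|^2/(2\lambda)}$. For a probability measure $\nu$ on the ball of radius $R$, let $K_\nu(x)=\int K(x,a)\,\nu(da)$. On this ball $K_\nu\ge e^{-2R^2/\lambda}$. By weak compactness, some $\nu$ maximizes $\E\ln K_\nu(X)$.

Differentiating toward a point mass at $a$ gives
\[
T(a):=\E[K(X,a)/K_\nu(X)]\le1
\]
for $a$ in the ball. The same holds for all $a$, because projecting $a$ onto the ball does not decrease $K(X,a)$. Since $\int T\,d\nu=1$, we have $T=1$ almost everywhere for $\nu$.

Given $X=x$, draw $\bar X$ from $K(x,a)\nu(da)/K_\nu(x)$. Then, given $\bar X=a$, the law of $X$ has density $K(x,a)/K_\nu(x)\le e^{2R^2/\lambda}$ with respect to its unconditional law. The inequality $T(a+\lambda v)\le1$ is the subgaussian bound.
\end{proof}

For a smooth density $f$ on $\R^q$ and $\sigma\in(0,\infty]$, define
\[
\mathcal D_\sigma(f):=\sup_{w\in\R^q,\ \|v\|=1}\Big(\frac{(\partial_vf(w))^2}{f(w)}-\partial_v^2f(w)-\frac{f(w)}{\sigma^2}\Big)^+ .
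\]
This functional is convex and translation invariant in $f$. It vanishes on Gaussian densities with covariance $\succeq\sigma^2I$. By Lemma \ref{lem-glaeser}, we have $\mathcal D_\sigma(f)\le3N_2(f)$.

\begin{lemma}\label{lem-defect}
Fix $q$ and $c_0>0$. There is a sequence $\epsilon_d\to0$ with the following property. Let $G\in\R^{q\times d}$ be standard Gaussian, and let $M$ be a finitely valued random variable, jointly distributed with $G$, with mass function $P$. Let $\theta$ be independent of $(G,M)$, with $\|\theta\|\le1$ and with $\sqrt d\,\theta$ being $\sigma_2$-spread for some $\sigma_2\ge c_0$. Let $f_{M,\theta}$ be the density of $G\theta$ given $(M,\theta)$, and put $\sigma=\sigma_2P(M)^{1/d}$. Then
\[
\E\big[\mathcal D_\sigma(f_{M,\theta})\,\one_{\mathcal E}\big]\le\epsilon_d,\qquad\text{where }\mathcal E=\{P(M)\ge c_0^d\}.
\]
\end{lemma}

\begin{proof}
It suffices to prove that the expectation tends to zero along an arbitrary sequence of such instances with $d\to\infty$. Put $\lambda=d^{1/10}$.

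\smallskip
\textbf{Step 1} (A finer conditioning). Apply Lemma \ref{lem-dec} to $\theta$ with parameter $\lambda/d$, independently of $(G,M)$, and put $\delta=\theta-\bar\theta$. Then $\|\delta\|\le2$. Given $\bar\theta$, the vector $\delta$ is $(\lambda/d)$-subgaussian and $\sqrt d\,\theta$ is $\sigma_2e^{-2/\lambda}$-spread.

Call $G$ \emph{typical} if all its singular values lie in $[\sqrt d-d^{1/4},2\sqrt d]$. This has probability tending to one. Let $\theta^\circ$ be a point nearest to $\bar\theta$ in a fixed finite $d^{-2}$-net of the unit ball. For typical $G$, let $K$ be the cell of the grid $d^{-1}\mathbb Z^q$ that contains $G\theta^\circ$. Otherwise put $K=\emptyset$. Then $K$ takes at most $Cd^{2q}$ values.

For each value of $(\theta^\circ,M,K)$ with $K\ne\emptyset$, apply Lemma \ref{lem-dec} to the conditional law of $G$, with the Frobenius norm, $R=2\sqrt{qd}$, and parameter $\lambda$. This defines $\bar G$ and $\Delta=G-\bar G$. When $K=\emptyset$, set $\bar G=\Delta=0$. Let
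\[
L=(\bar\theta,M,K,\bar G).
\]
Given $\bar\theta$, the vector $\theta$ is independent of $(G,L)$. Given $L$, the matrix $\Delta$ is $\lambda$-subgaussian. Moreover $\|\Delta\|_F\le4\sqrt{qd}$. For typical $G$, both $G\theta^\circ$ and its conditional mean $\bar G\theta^\circ$ lie in the closure of $K$. Hence
\begin{equation}\label{small}
\|\Delta\bar\theta\|\le C/d .
\end{equation}

For typical $G$ and a unit vector $\xi$, the standard Gaussian density at $G^\top\xi$ is at most $(2\pi e)^{-d/2}e^{o(d)}$. Lemma \ref{lem-dec} costs a further factor $e^{8qd/\lambda}=e^{o(d)}$. So, given $L$, Lemma \ref{lem-fourier} applies with a parameter $\sigma_L\le1$ such that
\[
\sigma_L=(1-o(1))\,\sigma\,\Prob(K\mid M,\bar\theta)^{1/d}\quad\text{if }K\ne\emptyset .
\]
If $K=\emptyset$, the same holds with an extra factor $e^{-1/2}$. Since $K$ takes polynomially many values, $\sigma_L/\sigma\to1$ in probability.

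Let $f_{L,\theta}$ be the density of $G\theta$ given $(L,\theta)$. Lemma \ref{lem-fourier}(ii) and \eqref{concave} give
\begin{equation}\label{UI}
\sup_d\E\big[N_j(f_{L,\theta})^2\one_{\mathcal E}\big]<\infty,\qquad0\le j\le4q .
\end{equation}
In Lemma \ref{lem-fourier}(i) the exponent $r$ tends to infinity. By Markov's inequality, for each fixed $\xi$,
\begin{equation}\label{dom}
\big(|\hat f_{L,\theta}(\xi)|-e^{-\sigma^2\|\xi\|^2/2}\big)^+\to0\quad\text{in probability}.
\end{equation}
The density $f_{M,\theta}$ is the average of $f_{L,\theta}$ over $(K,\bar G)$ given $(M,\bar\theta)$, and \eqref{UI} allows differentiation under this average on $\mathcal E$. By convexity, by $\mathcal D_\sigma\le3N_2$, and by \eqref{UI}, it is enough to prove that
\begin{equation}\label{goal}
\mathcal D_\sigma(f_{L,\theta})\one_{\mathcal E}\to0\quad\text{in probability}.
\end{equation}

\smallskip
\textbf{Step 2} (A noisy copy of $\delta$ determines the conditional law). Let $\rho$ be the law of $\Delta\delta$ given $(L,\theta)$. It is a random probability measure on $\R^q$. Put $\eta=d^{2/3}$ and $Y=\delta+\eta^{-1/2}\zeta$, where $\zeta\sim N(0,I_d)$ is independent of everything else.

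Fix $\xi\in\R^q$. Let $X,X'$ be fresh independent samples from the law of $\Delta^\top\xi$ given $L$, and define
\[
\psi_\xi(L,Y):=\E_X\exp\Big(\im\langle X,Y\rangle+\frac{\|X\|^2}{2\eta}\Big).
\]
Given $(L,\theta)$, integration over $\zeta$ shows that $\psi_\xi$ has mean $\hat\rho(\xi)$ and variance
\[
\E_{X,X'}\Big[e^{\im\langle X-X',\delta\rangle}\big(e^{\langle X,X'\rangle/\eta}-1\big)\Big].
\]
The variable $\langle X,X'\rangle/\eta$ is subgaussian with parameter at most $16q\lambda d\|\xi\|^4/\eta^2$, which tends to zero. Therefore
\begin{equation}\label{approx}
\E|\psi_\xi(L,Y)-\hat\rho(\xi)|^2\to0 .
\end{equation}

\smallskip
\textbf{Step 3} ($G\delta$ remains Gaussian given $(L,Y)$). Let $\delta'$ be a conditionally independent copy of $\delta$ given $(\bar\theta,Y)$. Then
\[
I(\delta;\delta'\mid\bar\theta)\le I(\delta;Y\mid\bar\theta)\le\tfrac\eta2\,\E\|\delta\|^2\le2\eta .
\]
If $\delta$ and $\delta'$ were independent given $\bar\theta$, then $\langle\delta,\delta'\rangle$ would be $(4\lambda/d)$-subgaussian. The variational formula for relative entropy thus gives $a\,\E|\langle\delta,\delta'\rangle|\le2\eta+\ln2+2a^2\lambda/d$ for every $a>0$. Hence
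\begin{equation}\label{overlap}
\E|\langle\delta,\delta'\rangle|\le C(\lambda\eta/d)^{1/2}\to0 .
\end{equation}

Let $\Psi=\Psi(L,Y)$ and $\chi=\chi(\|\delta\|)$ be bounded by one in absolute value, and put
\[
\Xi=e^{\im\xi^\top G\delta}-e^{-\|\xi\|^2\|\delta\|^2/2}.
\]
Given $(\bar\theta,Y)$, the matrix $G$ is standard Gaussian, and $\delta$ is independent of $(G,L)$. By the Cauchy--Schwarz inequality, integration over $G$, and \eqref{overlap},
\[
|\E[\Psi\chi\,\Xi]|^2\le\E\big|\E[\chi\,\Xi\mid G,\bar\theta,Y]\big|^2\le\E\big|e^{\|\xi\|^2\langle\delta,\delta'\rangle}-1\big|\to0 .
\]
Together with \eqref{approx}, this shows that for every bounded Lipschitz function $\Psi_0$ and all $\xi_1,\ldots,\xi_j$,
\begin{equation}\label{indep}
\E\big[\Psi_0(\hat\rho(\xi_1),\ldots,\hat\rho(\xi_j))\,\chi(\|\delta\|)\,\Xi\big]\to0 .
\end{equation}

\smallskip
\textbf{Step 4} (The conditional law is asymptotically Gaussian). Put $W_1=\bar G\delta$, $W_2=\Delta\delta$, and $\tau=\|\delta\|$. For typical $G$ we have $G\delta=W_1+W_2$ and $W_1=\E[G\delta\mid L,\theta]$. Hence $\E\|W_1\|^2+\E\|W_2\|^2\le4q$, and the laws of $(\rho,\tau,W_1,W_2)$ are tight.

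Consider any subsequential limit in distribution, denoted by the same letters. For bounded continuous $F$, the identity
\[
\E\big[F(\rho,\tau,W_1)\big(e^{\im\xi^\top W_2}-\hat\rho(\xi)\big)\big]=0
\]
holds for every $d$ and passes to the limit. So, in the limit and given $(\rho,\tau)$, the vector $W_2$ has law $\rho$ and is independent of $W_1$. By \eqref{indep}, the sum $W_1+W_2$ has law $N(0,\tau^2I)$ given $(\rho,\tau)$.

Cram\'er's theorem \cite{Cramer} states that independent real random variables with a Gaussian sum are themselves Gaussian, possibly degenerate. Applying it to all one-dimensional projections shows that the limit $\rho$ is almost surely a Gaussian law.

\smallskip
\textbf{Step 5} (Convergence of the functional). For typical $G$, let $f_d$ be $f_{L,\theta}$ translated to have mean zero. This is the conditional density of $\Delta\theta=\Delta\delta+\Delta\bar\theta$. By \eqref{small}, it has the same weak limits as $\rho$.

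By tightness, \eqref{UI}, and the Skorokhod representation, every subsequence has a further subsequence along which we may assume that $\one_{\mathcal E}$, $\sigma$, $N_{4q}(f_d)\one_{\mathcal E}$, and the law $f_d$ converge almost surely. Fix an outcome for which $\one_{\mathcal E}\to1$. Then $\sigma\to\sigma_*\ge c_0^2$, and $N_{4q}(f_d)$ is bounded. The weak limit $f_*$ is Gaussian by Step 4, and its covariance is $\succeq\sigma_*^2I$ by \eqref{dom}.

The characteristic functions converge locally uniformly, and $N_{4q}(f_d)$ controls their tails. Hence $f_d$ and its first two derivatives converge uniformly on $\R^q$ to those of $f_*$. On any fixed ball, $f_*$ is bounded below, so the expression defining $\mathcal D_\sigma(f_d)$ tends to zero uniformly there.

Outside the ball of radius $R$, Lemma \ref{lem-glaeser} with $h\le1$ bounds that expression by
\[
Ch^{-2}\sup_{\|w\|\ge R-1}f_d(w)+Ch^{4q-2}N_{4q}(f_d)+\sup_{\|w\|\ge R}\|\nabla^2f_d(w)\| .
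\]
This tends to zero if we let $d\to\infty$, then $R\to\infty$, and then $h\to0$. Thus $\mathcal D_\sigma(f_d)\to0$, which proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sharp}}

We return to the prior and the notation of the proof of Theorem \ref{thm-all}, and assume $B\le\beta d$. Define
\[
p_t(s)=\Prob(M_t=s\mid u,\theta),\qquad \bar p_t(s)=\Prob(M_t=s\mid u),\qquad \iota_t=\ln\frac{p_t(M_t)}{\bar p_t(M_t)} .
\]
The variable $\iota_{t-1}$ measures what the old state knows about the residual. The variable $-\ln P_t$ measures what the new state records about the current sketch. We show that their sum rarely exceeds the memory size by much.

\begin{lemma}\label{lem-budget}
Let $X_t:=\iota_{t-1}^+-\ln P_t(M_t\mid M_{t-1},Z_t,y_t)-B\ln2$. Then $\sum_{t=1}^k\E X_t^+\le Ck$.
\end{lemma}

\begin{proof}
By \eqref{true}, the Cauchy--Schwarz inequality, \eqref{mix}, and \eqref{Nj},
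\begin{align*}
\E\big[f_t(w_t)^{1/2}\mid u,Z_t\big]
&\le\int\big(\E_Qf(w)\big)^{1/2}\big(\E_QN_0(f)^2\big)^{1/2}dw\\
&\le C\int(\E\phi_\theta(w))^{1/2}dw\le C .
\end{align*}
The last step uses the Cauchy--Schwarz inequality with the weight $(1+\|w\|)^{q+1}$. Thus $\E(\ln f_t(w_t))^+\le C$. It follows that $\Lambda_t:=\ln(f_t(w_t)/\phi_\theta(w_t))$ satisfies $\E\Lambda_t^+\le C$.

Let $\phi$ be the standard Gaussian density on $\R^q$. The probability density $P_t(s'\mid s,Z,y)\phi(y-Zu)$ does not depend on $\theta$. Comparing it with the density in Lemma \ref{lem-like} gives
\begin{equation}\label{gain}
I(\theta;M_t\mid u,M_{t-1})\le I(\theta;y_t,M_t\mid u,M_{t-1},Z_t)\le\E\ln\frac{f_t(w_t)}{\phi(w_t)}\le C .
\end{equation}

Call a random variable $Y$ \emph{light} if $\E e^Y\le1$, so that $\E Y^+\le1$. The logarithm of a ratio of conditional densities is light when the denominator is the true conditional density. Writing $\varrho$ for conditional densities of $\theta$, we have
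\[
\iota_t-\iota_{t-1}=\ln\frac{\varrho(\theta\mid u,M_t)}{\varrho(\theta\mid u,M_{t-1},M_t)}+\ln\frac{\varrho(\theta\mid u,M_{t-1},M_t)}{\varrho(\theta\mid u,M_{t-1})}.
\]
The first term is light. The second has mean at most $C$ by \eqref{gain}, and its negative is light. Hence $\E(\iota_t-\iota_{t-1})^+\le C$. Since $\iota_0=0$ and $\E\iota_k\ge0$,
\begin{equation}\label{drop}
\sum_{t=1}^k\E(\iota_{t-1}-\iota_t)^+=\sum_{t=1}^k\E(\iota_t-\iota_{t-1})^+-\E\iota_k\le Ck .
\end{equation}

Finally, write
\[
X_t=(-\iota_{t-1})^++(\iota_{t-1}-\iota_t)+\ln\frac{2^{-B}}{\bar p_t(M_t)}+\ln\frac{p_t(M_t)}{P_te^{\Lambda_t}}+\Lambda_t .
\]
By Lemma \ref{lem-like}, $P_te^{\Lambda_t}$ is the conditional probability of $M_t$ given $(u,\theta,M_{t-1},Z_t,y_t)$. So both logarithms are light, and so is $-\iota_{t-1}$. The lemma follows from \eqref{drop} and $\E\Lambda_t^+\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
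Below, $o(1)$ refers to $d\to\infty$ with $q$ and $\beta$ fixed. It is uniform in $A$, $k$, the method, and $(t,u,Z,w)$.

Fix $(t,u,Z,w)$ and work under $Q$, with $s$ in the role of $M_{t-1}$. Let $j=\lceil\iota_{t-1}^+\rceil$, which is a function of $(s,\theta)$. Given $(s,j)$, the law of $\theta$ is at most $e^j/Q(j\mid s)$ times the uniform law. Thus $\sqrt d\,\theta$ is $\sigma_2$-spread, with
\[
\sigma_2=\varsigma_d\big(e^{-j}Q(j\mid s)\big)^{1/d}.
\]
Put $\sigma=\sigma_2P_t(s'\mid s,Z,y)^{1/d}$ and $c_0=e^{-\beta-1}$. Let $\mathcal E$ be the event that
\[
\bar p_{t-1}(s)\ge2^{-B}/d,\qquad Q(j\mid s)\ge d^{-2},\qquad P_t(s'\mid s,Z,y)\ge c_0^d .
\]
The first condition implies $j\le\beta d+\ln d+1$. Counting the possible values of $s$, $j$, and $s'$ therefore gives $Q(\mathcal E^c)=O(1/d)$. For large $d$, on $\mathcal E$ we have $\sigma_2\ge c_0$ and $\sigma_2\ge(1-o(1))e^{-\iota_{t-1}^+/d}$. Consequently $\sigma^{-2}\le\min\{c_0^{-4},(1+o(1))4^\beta e^{2X_t/d}\}$ on $\mathcal E$, and so
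\begin{equation}\label{sigma}
\sigma^{-2}\one_{\mathcal E}\le4^\beta+o(1)+c_0^{-4}\,\one\{X_t>\sqrt d\}.
\end{equation}

Given $(s,j)$, the vector $\theta$ is independent of $(G,s')$. Lemma \ref{lem-defect}, applied with $M=s'$, gives $\E_Q[\mathcal D_\sigma(f)\one_{\mathcal E}]=o(1)$. By \eqref{Nj} we also have
\[
\E_Q[\mathcal D_\infty(f)\one_{\mathcal E^c}]\le3\,\E_Q[N_2(f)\one_{\mathcal E^c}]=o(1).
\]
Using \eqref{mix}, we conclude that for every unit vector $v\in\R^q$,
\[
\E_Q\frac{(\partial_vf(w))^2}{f(w)}\le\E\,\partial_v^2\phi_\theta(w)+\E_Q\big[f(w)\sigma^{-2}\one_{\mathcal E}\big]+o(1).
\]

Integrate this over $\|w\|\le R$. The first term on the right has a nonpositive integral, by symmetry and the divergence theorem. The second is handled by \eqref{true} and \eqref{sigma}. By Lemma \ref{lem-crude}, the region $\|w\|>R$ adds at most $C/R$ to $v^\top J_tv$. Letting $R\to\infty$ slowly enough with $d$, we obtain
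\[
J_t(u,Z)\preceq\Big(4^\beta+o(1)+c_0^{-4}\,\Prob\big(X_t>\sqrt d\mid u,Z_t=Z\big)\Big)I .
\]

For a unit vector $a\in\R^p$ we have $\E\|Z_ta\|^2=q$ and $\E\|Z_ta\|^4\le3q^2$. The Cauchy--Schwarz inequality and Lemma \ref{lem-budget} give
\begin{align*}
\sum_{t=1}^k\E\big[a^\top Z_t^\top J_tZ_ta\big]
&\le(4^\beta+o(1))\,qk+C\sum_{t=1}^k\Prob(X_t>\sqrt d)^{1/2}\\
&\le(4^\beta+o(1))\,qk+Ckd^{-1/4}.
\end{align*}
For large $d$ this is at most $(1+\epsilon)4^\beta qk$, and Lemma \ref{lem-vt} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-upper}}

\begin{proof}
Stage I uses $(\ell+1)k_0=O(\omega^2m\ln m)=o(k)$ samples. So Stage II has $k'=(1-o(1))qk$ samples.

The indices of the $z_j$ and the radii $R_j$ take $\beta'd+O(\ell\ln m)$ bits. The running sum for the current block takes $O((d/\ell)\ln m)=O(d/\omega)$ bits. The sum that determines $v_0$ and the running sum of Stage II take $O(p\ln k)$ bits. The total is $\beta'd+o(m)$, which is at most $B$ for large $m$.

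For $g\sim N(0,I_m)$ and a fixed vector $e$, the vector $gg^\top e$ has mean $e$ and covariance $\|e\|^2I+ee^\top$. For a real random variable $X$, rounding and clipping satisfy
\begin{equation}\label{round}
\big(\E|[X]_L-X|^2\big)^{1/2}\le\big(1+(\E X^4)^{1/2}\big)/L .
\end{equation}
Every block of $b$ lies in the unit ball, so the projections in Stage I do not increase the error. Hence $v=(v_0,\ldots,v_\ell)$ satisfies
\[
\E\|v-b\|^2=O(m/k_0)+O(1/m)=o(1),
\]
uniformly over $b\in\mathcal B$. Put $v'=(v_1,\ldots,v_\ell)$. Since $R_j\le\|v_j\|+1/m$, we have
\[
\|z-v'\|\le2^{-\beta'}\big(\|v'\|+\sqrt\ell/m\big).
\]
As $\|\theta\|\le1$, the error $e=b-\tilde b$ satisfies
\[
\E\|e\|^2\le4^{-\beta'}+o(1),\qquad\E\|e_{\mathcal I_0}\|^2=o(1),\qquad\|e\|^2\le C\ell .
\]

Condition on Stage I, and first ignore the rounding in Stage II. Then $\tilde u$ has mean $u$ and covariance at most $(\|e\|^2+\|e_{\mathcal I_0}\|^2)I/k'$. Therefore
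\[
\E\|A^\dagger U(\tilde u-u)\|^2\le\big(4^{-\beta'}+o(1)\big)\frac{\|A^\dagger\|_F^2}{k'} .
\]
By \eqref{round}, the rounding changes $\tilde u$ by $O(\sqrt p\,\ell/k^2)=o(k^{-1/2})$ in root mean square, which does not affect the leading term.
\end{proof}

\end{document}
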